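# Descent Without Spanning: Monotone Subspace Descent Along Bracket-Generating Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for tangent subspace descent assume that the selected subspaces span the tangent space. We show that it can be enough for their Lie brackets to span, even if no step may increase the objective. The available directions are the combinations of $m\ge2$ complete, orthonormal, divergence-free vector fields, and the starting point is random in a compact sublevel set. If iterated brackets span, then for a generic smooth objective and any small tolerance $\gamma$, a method with an exact two-sided line search almost surely ends near a local minimizer and within $\gamma$ of its value. This result has no rate. If the fields and their pairwise brackets span, then an explicit positive stepsize finds an $\varepsilon$-stationary point with high probability in $O(\varepsilon^{-14})$ steps, for every smooth objective with bounded second and third derivatives along the fields. Both methods are memoryless, compute no brackets, and rely on over-relaxation. Conventional stepsizes can stall. As an application, almost every Procrustes problem on $SO(d)$, $d\ge4$, can be solved monotonically to any tolerance using only combinations of the $d-1$ adjacent Givens generators.

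## 1 Introduction

Tangent subspace descent (TSD), introduced by Gutman and Ho-Nguyen [9], extends block coordinate descent to the problem
$$\min_{x\in M}f(x)$$
on an $n$-dimensional Riemannian manifold. Its randomized form is
$$x^{t+1}=\operatorname{Exp}_{x^t}\big(-\eta_tP_t\nabla f(x^t)\big),$$
where $P_t$ projects onto a random subspace of the tangent space. The main question of [9] is which subspaces make this converge. The conditions given there require the subspaces to span the tangent space uniformly.

For coordinate blocks in $\mathbb R^n$, spanning is plainly necessary. On a manifold, however, moves need not commute. On $SO(d)$, the $d-1$ rotations of adjacent coordinates generate a group of dimension $d(d-1)/2$. In general, the Chow–Rashevskii theorem says that vector fields whose iterated brackets span can steer between any two points of a connected manifold. Such families arise when only some moves can be implemented, as in Riemannian optimization of quantum circuits [14, 19].

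A descent method has no obvious way to use this freedom. Moving along a bracket requires a loop, part of the loop usually goes uphill, and there are non-stationary points from which every available direction goes uphill. This paper shows that a descent method can use brackets nonetheless. It should avoid moving to the bottom of each line, and cross instead to the far side, where the objective has almost regained its value.

### 1.1 Contributions and Related Work

Fix $m\ge2$ complete, orthonormal, divergence-free vector fields. Each step follows the flow of a constant combination of them and does not increase $f$.

- **Conventional stepsizes stall (Theorem 3.1).** Let $m<n$, and use uniformly random directions with Armijo stepsizes from a fixed range. Near every nondegenerate minimizer there is an open set of starts from which the iterates converge to a non-stationary point with probability close to one.

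- **Iterated brackets suffice for generic objectives (Theorem 4.4).** We alternate trial steps that gain more than $\gamma$ with exact steps that preserve $f$. Suppose the brackets of length at most $r$ span and $f$ satisfies an explicit generic condition. From a random start in a compact sublevel set, almost surely $\|\nabla f(x^t)\|=O(\gamma^{1/(2r)})$ for all large $t$. If $f$ is also Morse and $\gamma$ is small, the iterates end near a local minimizer.

- **Pairwise brackets give a polynomial bound without genericity (Theorem 5.3).** Suppose $r=2$ and the second and third derivatives of $f$ along the fields are bounded. From a start with bounded density in a compact sublevel set, a safeguarded, slightly shortened double Newton step finds an $\varepsilon$-stationary point in $O(\varepsilon^{-14})$ steps with high probability.

These results concern which moves suffice. We do not claim that the methods are faster than TSD with a spanning rule.

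The guarantees for coordinate and subspace methods in [9, 10, 14, 18] all use spanning families. Gradient flow restricted to a non-spanning distribution is studied in [6]; its equilibria are the zeros of the projected gradient. Brackets are exploited for optimization in extremum seeking [7] and hypoelliptic simulated annealing [2], through oscillations or noise that also move uphill. To our knowledge, no monotone method was known to exploit them.

Several ingredients come from elsewhere. Over-relaxed and level-preserving moves are standard in Monte Carlo simulation [1, 4, 16], and have been mixed with minimizing moves as a heuristic in lattice gauge theory [5]. Our chain on a level set resembles the Knudsen billiard [3]. The proof of Lemma 4.2 combines the maximal-rank argument of control theory [11] with the use of short chords to determine jets at a boundary, as in integral geometry [13]. Section 5 is a quantitative, nonlinear form of Furstenberg's entropy argument for products of random matrices [8], and its safeguard is modeled on cubic regularization [17].

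### 1.2 Outline

Section 2 fixes notation. Section 3 shows why the stepsize matters. Section 4 treats brackets of any length, and Section 5 proves the complexity bound for pairwise brackets. Section 6 specializes to rotation matrices. Two elementary lemmas are in Appendix A.

## 2 Optimization Along Vector Fields

Let $X_1,\dots,X_m$, with $m\ge2$, be smooth, complete, pointwise orthonormal, divergence-free vector fields on $M$. For $v\in\mathbb R^m$ put $X_v=\sum_iv_iX_i$, and let $x\cdot v$ be the image of $x$ under the time-one flow of $X_v$. These flows preserve volume. We call the curves $s\mapsto x\cdot su$ *lines*. For left-invariant fields on a compact group with a bi-invariant metric, $x\cdot v=\operatorname{Exp}_x(X_v(x))$. In general, the flow takes the place of the exponential map.

Throughout, $f$ is smooth, $\Omega=\{f\le c_0\}$ is compact with positive volume, and $\Delta=c_0-\min f$. Define $g(x)\in\mathbb R^m$ and $A(x)\in\mathbb R^{m\times m}$ by
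$$\langle u,g\rangle=X_uf,\qquad \langle v,Au\rangle=X_uX_vf.$$
Thus $g$ is the projected gradient, and $Au$ is its derivative along $X_u$. Split $A=S+K$ into symmetric and skew parts. Then
$$\langle u,Su\rangle=X_u^2f,\qquad \langle v,Ku\rangle=\tfrac12[X_u,X_v]f .$$

The fields have *step at most $r$* if their iterated brackets of length at most $r$ span $T_xM$ at every $x\in\Omega$. The fields themselves count as brackets of length one. In this case the ball-box estimate [15] holds: there is $c>0$ such that, for $x\in\Omega$ and small $R$, every point within distance $cR^r$ of $x$ is reached from $x$ by a curve of length at most $R$ tangent to $\operatorname{span}\{X_i\}$.

## 3 Tangent Subspace Descent Without Spanning

Draw $u$ uniformly from the unit sphere of $\mathbb R^m$, and write $p=X_uf(x)$ and $a=X_u^2f(x)$. The projection of $\nabla f(x)$ onto $\mathbb RX_u(x)$ is $pX_u(x)$, so the TSD update is
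$$x^+=x\cdot su,\qquad s=-\eta p. \tag{1}$$
When $m<n$, this rule violates the randomized norm condition of [9] at every point.

### 3.1 The Problem of Stepsize Selection

**Theorem 3.1.** *Let $m<n$, and let $x^*$ be a local minimizer of $f$ with positive definite Hessian. Fix $\sigma>0$ and $0<\eta_-\le\eta_+$. There are $\varrho,C>0$ with the following property. Suppose every stepsize in (1) lies in $[\eta_-,\eta_+]$ and satisfies $f(x^+)\le f(x)-\sigma\eta p^2$. If $0<d(x^0,x^*)<\varrho/2$, then the iterates converge to a non-stationary point with probability at least*
$$1-C\,|g(x^0)|/d(x^0,x^*).$$
*Near $x^*$, the set $\{g=0\}$ is a submanifold of dimension $n-m$, so this bound is close to one on a nonempty open set.*

*Proof of Theorem 3.1.* The matrix $S_*=A(x^*)$ is symmetric and positive definite, which gives the last assertion. Within distance $\varrho$ of $x^*$,
$$g(x^+)=g+sS_*u+O(\varrho|s|),\qquad f(x^+)-f(x)=sp+\tfrac12s^2\langle u,S_*u\rangle+O(\varrho s^2).$$
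Hence $V=\langle g,S_*^{-1}g\rangle$ satisfies
$$V(x^+)\le V(x)-2\sigma\eta_-p^2+O(\varrho|g|^2).$$
Since $\mathbb Ep^2=|g|^2/m$, for small $\varrho$ the expectation of $V$ contracts by a fixed factor at each step taken from the ball. The expected length of the path until it leaves the ball is therefore $O(|g(x^0)|)$.

By Markov's inequality, with the stated probability this length is less than $d(x^0,x^*)/2$. The iterates then converge to a point of the ball other than $x^*$, which for small $\varrho$ is not stationary. ∎

The next example shows what changes when the step is twice the minimizing one.

**Example 3.2.** On $\mathbb R^3$ take $X_1=\partial_x-\frac y2\partial_z$, $X_2=\partial_y+\frac x2\partial_z$ and $f=\frac12(x^2+y^2)+2kz$, with $k\ne0$. Each point of the $z$-axis minimizes $f$ on every line through it, although $f$ has no stationary point.

Identify $\mathbb R^2$ with $\mathbb C$, so that $A=1+ik$. Write $g=p(1+i\zeta)u$. Then $\zeta$ is a standard Cauchy variable. The stepsize $\eta=2$ leaves $f$ unchanged and gives $g^+=p(-1+i(\zeta-2k))u$. Consequently
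$$\mathbb E\log\frac{|g^+|}{|g|}=\tfrac12\log(1+k^2)>0.$$
So the bracket derivative pushes the iterates away from the axis at no cost in $f$. Once they are far from it, an ordinary step makes real progress.

## 4 Brackets of Arbitrary Length

Fix a maximal step length $\ell>0$, which may be as small as we like. Call $(x,u)$, with $|u|=1$, *admissible* if

- $X_uf(x)\neq0$;
- the least $s>0$ with $f(x\cdot su)=f(x)$ exists and is less than $\ell$;
- $X_uf(x\cdot su)\ne0$ for this $s$.

In that case set $F_u(x)=x\cdot su$. Equivalently, $s$ is the first nonnegative zero, and a simple one, of the smooth function
$$Q(x,s,u)=\frac{f(x\cdot su)-f(x)}s,\qquad Q(x,0,u)=X_uf(x),$$
and $0<s<\ell$. Hence the admissible pairs form an open set, on which $(x,u)\mapsto(F_u(x),-u)$ is a smooth involution.

> **Algorithm 1 (TSD with level steps).** Given $\gamma>0$ and $x^0$, repeat for $t=0,1,\dots$
>
> 1. *Trial step.* Draw $v$ uniformly from $\{|v|<\ell\}$. Set $y=x^t\cdot v$ if $f(x^t\cdot v)<f(x^t)-\gamma$, and $y=x^t$ otherwise.
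> 2. *Level step.* Draw $u$ uniformly from the unit sphere. If $(y,u)$ is admissible, set $x^{t+1}=F_u(y)$ with probability $\min\{1,|X_uf(y)|/|X_uf(F_u(y))|\}$. In all other cases set $x^{t+1}=y$.

In the notation of (1), the stepsize may have either sign. It is positive on every nontrivial move if $f$ is convex along lines.

### 4.1 A Nondegeneracy Condition

Let $B$ be the set of $x\in\Omega$ such that either $g(x)=0$, or $X_\tau^jf(x)=0$ for all $\tau\perp g(x)$ and all $j\ge1$. This set is closed.

**Assumption 4.1.** $B$ has zero $(n-1)$-dimensional Hausdorff measure.

The assumption holds if $S\succ0$ on $\Omega$. Indeed, then $B\subset\{g=0\}$ and $A$ is invertible, so $B$ lies in a submanifold of codimension $m\ge2$.

It also holds for *generic* $f$, meaning a residual set in the Whitney $C^\infty$ topology. By jet transversality, $\{g=0\}$ generically has codimension $m$. Moreover, for each unit vector $u$, the equations $X_u^jf=0$, $1\le j\le n+m$, are independent conditions on the jet of $f$. The pairs $(x,u)$ form a manifold of dimension $n+m-1$, so generically no pair satisfies them all.

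### 4.2 Level Steps Explore the Level Set

Let $c<c_0$ be a regular value and $\Lambda=f^{-1}(c)$. A *word* at $x\in\Lambda$ is a sequence $w=(u_1,\dots,u_k)$ of successively admissible directions. Call $x$ *accessible* if the endpoint map
$$w\mapsto F_{u_k}\circ\cdots\circ F_{u_1}(x)$$
has rank $n-1$ at some word. If $F_u(x)$ is accessible, so is $x$.

**Lemma 4.2.** *If the fields have finite step, every $x\in\Lambda\setminus B$ is accessible.*

*Proof of Lemma 4.2.* **Step 1: reduction to a curved point.** Choose a unit vector $\tau\perp g(x)$ along whose line $f-c$ vanishes to a finite order $k\ge2$. Then $Q(x,s,\tau)=\beta s^{k-1}+O(s^k)$ with $\beta\ne0$.

Since $g(x)\ne0$, the implicit function theorem gives unit vectors $u(s)=\tau+O(s^{k-1})$, in the plane of $\tau$ and $g(x)$, with $Q(x,s,u(s))=0$. As $s\downarrow0$,
$$s^{1-k}Q(x,s\lambda,u(s))\to\beta(\lambda^{k-1}-1)\quad\text{in }C^2([0,1]).$$
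So $(x,u(s))$ is admissible for small $s$. At the endpoint $x'$, we have $X_{u(s)}f=O(s^{k-1})$ and $X_{u(s)}^2f\sim\beta k(k-1)s^{k-2}$. There is therefore a unit vector $\tau'\perp g(x')$ within $O(s^{k-1})$ of $u(s)$, and it has $X_{\tau'}^2f(x')\neq0$. Replacing $x$ by $x'$, we may assume $X_\tau^2f(x)\ne0$.

**Step 2: a submanifold closed under short chords.** Let $d$ be the largest rank of an endpoint map at $x$, and suppose $d<n-1$. Take a word of rank $d$ and append the word that retraces it. Each $F_u$ is a local diffeomorphism, so this gives a word $\bar w$ of rank $d$ that ends at $x$. Near $\bar w$, its endpoint map $y(w)$ has constant rank. It is thus a submersion onto a $d$-dimensional submanifold $W\subset\Lambda$ through $x$.

Near $(\bar w,0,\tau)$, the equation $Q(y(w),s,u)=0$ can be solved for one coordinate of $u$. It defines a manifold in which $\{s\ne0\}$ is dense. On this manifold put $G(w,s,u)=y(w)\cdot su$.

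The second derivative of $f$ does not vanish along these short lines. Hence for $s\neq0$ the pair $(y(w),\operatorname{sign}(s)u)$ is admissible, with endpoint $G$. So $G$ has rank at most $d$ where $s\neq0$, and by continuity everywhere. Its restriction to $s=0$ is $y(w)$, which has rank $d$. By the constant rank theorem, $G$ takes its values in $W$ near $(\bar w,0,\tau)$.

After shrinking $W$, we have the following property.

> (∗) For $y\in W$, unit vectors $\tau'\perp g(y)$ near $\tau$, and small $s>0$, there is $u=\tau'+O(s)$ with $y\cdot su\in W$.

**Step 3: tangency to infinite order.** Put $e=g(x)/|g(x)|$. The field $X_e$ is transverse to $\Lambda$ near $x$. Shrinking $W$ again and flowing it along $X_e$ gives a submanifold $\widetilde W$ of dimension $d+1<n$. On $\widetilde W$, the function $\theta=f-c$ is a coordinate with zero set $W$. Let $\varphi$ be a local submersion to $\mathbb R^{n-d-1}$ with zero set $\widetilde W$.

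We claim that for every $j\ge0$ there are smooth $\psi_v$, linear in $v\in\mathbb R^m$, such that
$$X_v\varphi=\theta^j\psi_v\quad\text{on }\widetilde W. \tag{2}$$
This is trivial for $j=0$. Assume it for $j$. Extending $\psi_v$ smoothly, we get $X_v\varphi=\theta^j\psi_v+O(|\varphi|)$ off $\widetilde W$.

Follow a chord $\sigma\mapsto y\cdot\sigma u$, $0\le\sigma\le s$, supplied by (∗). With $a=X_{\tau'}^2f(y)\ne0$, along the chord
$$\theta=\tfrac a2\sigma(\sigma-s)(1+O(s)),\qquad \frac{d\varphi}{d\sigma}=\theta^j\big(\psi_{\tau'}(y)+O(s)\big)+O(|\varphi|).$$
Since $\varphi(y)=0$, Grönwall's inequality gives $\varphi=O(s^{2j+1})$ on the chord. Integrating,
$$0=\varphi(y\cdot su)=\Big(-\frac a2\Big)^js^{2j+1}\psi_{\tau'}(y)\int_0^1\lambda^j(1-\lambda)^j\,d\lambda+O(s^{2j+2}).$$
Thus $\psi_{\tau'}(y)=0$. Also $\psi_e=0$ on $\widetilde W$, because $X_e$ is tangent to it. The vectors $\tau'$ and $e$ span $\mathbb R^m$, so every $\psi_v$ vanishes on $W$. This proves (2) for $j+1$.

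**Step 4: contradiction.** Let $I$ be the ideal of smooth germs at $x$ whose restrictions to $\widetilde W$ vanish to infinite order at $x$. Each $h\in I$ can be written as $\langle\varphi,h_1\rangle+h_2$, where $h_2$ vanishes to infinite order at $x$ in $M$. By (2), the components of $X_v\varphi$ lie in $I$. Hence $X_vh\in I$.

Every iterated bracket $Y$ therefore preserves $I$, and so $Y\varphi(x)=0$. All brackets at $x$ then lie in the proper subspace $T_x\widetilde W$, contrary to the hypothesis. ∎

Write $\mathcal C(x)$ for the connected component of $x$ in its level set.

**Lemma 4.3.** *Suppose the fields have finite step and Assumption 4.1 holds. For almost every $x\in\Omega$, the chain of level steps started at $x$ almost surely visits every open set that meets $\mathcal C(x)$ infinitely often.*

*Proof of Lemma 4.3.* By Sard's theorem and Eilenberg's inequality, almost every $c<c_0$ is regular and satisfies $\mathcal H^{n-2}(B\cap\Lambda)=0$. Fix such a $c$. Let $\nu$ be surface measure on $\Lambda$ divided by $\|\nabla f\|$, and normalize it to have mass one.

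Since $X_u$ is divergence-free, $F_u$ preserves the flux measure $|X_uf|\,\nu$. Let $p$ and $p'$ be the values of $X_uf$ at $x$ and $F_u(x)$. The measure of accepted moves is
$$\min\{1/|p|,1/|p'|\}\;|p|\,\nu(dx)\,du,$$
which is invariant under the involution. So the chain is reversible with respect to $\nu$.

Let $h\in L^2(\nu)$ be fixed by the transition operator. In the stationary chain, $\mathbb E(h(x^1)-h(x^0))^2=0$. Every admissible move has positive acceptance probability. Hence, for almost every $x$, the value of $h$ at the endpoint of almost every word is $h(x)$.

If $\bar x$ is accessible, then for all $x$ near $\bar x$ an endpoint map is locally a submersion whose image contains a fixed open set. It follows that $h$ is almost everywhere constant near $\bar x$. By Lemma 4.2, this applies throughout $\Lambda\setminus B$. A closed $\mathcal H^{n-2}$-null set cannot disconnect a connected $(n-1)$-manifold. So $h$ is almost everywhere constant on each component of $\Lambda$.

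Now let $U$ be a nonempty open subset of a component $\mathcal C$. By the ergodic theorem, the frequency of visits to $U$ converges almost surely to $h(x^0)$, where $h$ is the orthogonal projection of $\mathbf 1_U$ onto the fixed functions. Since $\int_Uh\,d\nu=\|h\|^2>0$, the value of $h$ on $\mathcal C$ is positive. A countable base of open sets and the coarea formula finish the proof. ∎

### 4.3 Convergence

**Theorem 4.4 (Convergence with iterated brackets).** *Suppose the fields have step at most $r$ and Assumption 4.1 holds. Let $0<\gamma<\ell^2$, and let $x^0$ have an absolutely continuous law on $\Omega$. Algorithm 1 never increases $f$, and almost surely the following hold for all large $t$, with $C$ independent of $\gamma$.*

1. *The value $f(x^t)$ is constant, and $\|\nabla f(x^t)\|\le C\gamma^{1/(2r)}$.*
2. *If all critical points in $\Omega$ are nondegenerate and $\gamma$ is small enough, there is a local minimizer $x^*$ with $d(x^t,x^*)\le C\sqrt\gamma$ and $f(x^t)\le f(x^*)+\gamma$.*

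*Proof of Theorem 4.4.* Let $q(x)$ be the probability that a trial step from $x$ succeeds. This function is lower semicontinuous. At most $\Delta/\gamma$ trials succeed, so $f(x^t)$ is eventually constant and $\sum_tq(x^t)<\infty$ almost surely.

Both kinds of step preserve absolute continuity. Fix $t$, and compare the algorithm with the chain of level steps started at $x^t$ and driven by the same random choices. They coincide on the event that no trial succeeds from time $t$ on. On that event, Lemma 4.3 and the summability of $q$ force $q=0$ on $\mathcal C=\mathcal C(x^t)$. Thus almost surely, for all large $t$, the value $c=f(x^t)$ is regular and
$$f(x\cdot v)\ge c-\gamma\qquad\text{for all }x\in\mathcal C,\ |v|<\ell. \tag{3}$$
Taking $v$ of length $\sqrt\gamma$ opposite to $g(x)$ gives $|g|\le C\sqrt\gamma$ on $\mathcal C$.

*Part 1.* Let $x\in\mathcal C$ and $\varepsilon=\|\nabla f(x)\|$. Choose $c_1>0$ small, depending only on $f$ and the geometry near $\Omega$. From any $y$ within distance $c_1\varepsilon$ of $x$, the gradient line reaches level $c$ within length $2|f(y)-c|/\varepsilon$. The point reached depends continuously on $y$, so it lies in $\mathcal C$. Hence
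$$|g(y)|\le C\sqrt\gamma+C|f(y)-c|/\varepsilon .$$

By Grönwall's inequality, $|f-c|\le C\varepsilon\sqrt\gamma$ along every curve from $x$ that has length at most $c_1\varepsilon$ and is tangent to the fields. By the ball-box estimate, such a curve reaches the point at distance $c_2\varepsilon^r$ in the direction $\nabla f(x)$. At that point $f-c\ge c_2\varepsilon^{r+1}/2$. So $\varepsilon^r\le C\sqrt\gamma$, and this holds at every point of $\mathcal C$.

*Part 2.* For small $\gamma$, the connected set $\mathcal C$ lies in a small neighborhood of one critical point $x^*$, well inside a Morse chart.

The point $x^*$ is not a saddle, since every component of a level set of an indefinite quadratic form is unbounded. It is not a local maximizer either. If it were, a fixed short move from $x^*$ would decrease $f$ by a fixed amount, contradicting (3) for small $\gamma$.

So $x^*$ is a local minimizer and $\mathcal C$ is a small sphere around it. A line through $x^*$ meets $\mathcal C$ within length less than $\ell$, and (3) gives $f(x^*)\ge c-\gamma$. The distance bound follows from nondegeneracy. ∎

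## 5 A Complexity Bound for Pairwise Brackets

In this section we drop Assumption 4.1 and the line search. We assume instead that, for all unit vectors $u,v,w$,
$$|X_uX_vf|\le L,\qquad |X_uX_vX_wf|\le\rho\qquad\text{on }M. \tag{4}$$

> **Algorithm 2 (Over-relaxed TSD).** At each iteration, draw $u$ uniformly from the unit sphere, evaluate $p=X_uf(x)$ and $a=X_u^2f(x)$, and set $x^+=x\cdot su$, where
> $$s=\begin{cases}-\dfrac{2p}a\Big(1-\dfrac{2\rho|p|}{a^2}\Big)&\text{if }a>10\sqrt{\rho|p|}\quad\text{(crossing step)},\\[2mm]-\dfrac{\operatorname{sign}p}{20}\sqrt{|p|/\rho}&\text{otherwise}\quad\text{(safeguard step)}.\end{cases}$$

This is (1) with $\eta>0$. It takes no accuracy parameter.

Call $x$ an *$\varepsilon$-point* if $|g(x)|\le\varepsilon^2/\rho$ and $\|K(x)\|\le\varepsilon$. Dividing $f$ by $\rho$ does not change the iterates, so we take $\rho=1$ in the proofs. The letters $c,C$ now denote positive absolute constants.

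For fixed $u$, let $J(x,u)$ be the absolute Jacobian of $x\mapsto x^+$, and let $N(z,u)$ be the number of preimages of $z$. Put
$$\chi(x,u)=\min\Big\{1,\ \log\frac{J(x,u)}{N(x^+,u)}\Big\}.$$
Lemma A.1 shows that
$$f(x^+)\le f(x)-|s|^3/3,\qquad |p|\le L|s|+400s^2, \tag{5}$$
$$\chi\ge-\min\{1,C|s|/|a|\},\qquad \chi=1\ \text{ if }\ 0<2000|s|\le-a. \tag{6}$$

### 5.1 An Entropy Inequality

The idea is that each step nearly preserves volume, while a nonzero bracket derivative forces the random choice of direction to produce entropy. A compact set leaves room for only a finite amount of it.

For the analysis, we draw $u$ in two stages. First choose a uniformly random plane $E\subset\mathbb R^m$, and then choose $u$ uniformly on its unit circle. We also draw an independent $\vartheta$, uniform on $[0,1]$.

A *weight* is a positive function $w(z,u)=w(z,u;E,\vartheta)$ whose mean over the unit circle of $E$ is one for every $z,E,\vartheta$. Define the score of a step as
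$$Z=\chi(x,u)+\log w(x^+,u).$$

**Lemma 5.1.** *Suppose $x^0$ is supported in $\Omega$ and has density at most $e^\kappa/\operatorname{vol}\Omega$. For every weight and every $T$,*
$$\mathbb E\exp\sum_{t<T}Z_t\le e^\kappa .$$

*Proof of Lemma 5.1.* By (5), each step maps $\Omega$ into itself. For $\phi\ge0$ and fixed $E,\vartheta,u$, the area formula gives
$$\int_\Omega e^Z\phi(x^+)\,dx\le\int_\Omega w(z,u)\phi(z)\,dz.$$
After averaging, the operator $\phi\mapsto\mathbb E[e^Z\phi(x^+)\mid x]$ does not increase integrals over $\Omega$. Apply it $T$ times to $\phi=1$. ∎

For $0<\varepsilon\le L$, set
$$k_0=\frac\varepsilon{5m},\qquad b=\frac{\beta k_0^2}{6L},\qquad h=\frac{\beta'b^2}{m^3L}.$$
Here $\beta$ and $\beta'$ are small absolute constants, chosen in that order.

**Lemma 5.2.** *There are a weight with $\frac12\le w\le C$ and an absolute constant $C_1$ such that, if $g(x)\ne0$ and $x$ is not an $\varepsilon$-point,*
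$$\mathbb E\big[Z+C_1\mathbf 1_{|s|>h}\,\big|\,x\big]\ge cb/L .$$

*Proof of Lemma 5.2.* **Step 1: the weight.** Obtain $\hat A(z)$ by rounding the entries of $A(z)$ down to the grid $\frac b{8m}(\mathbb Z+\vartheta)$. Then $\|\hat A-A\|\le b/8$. Let $\hat S$ be the symmetric part of $\hat A$.

Identify $E$ with $\mathbb C$. Write the compression of $\hat A$ to $E$ as $\hat S_E+ik$, and let $g_E$ be the projection of $g$ onto $E$. We put $w=1$ unless $g_E(z)\ne0$ and one of the following cases applies.

**(W1)** If $\|\hat S\|\le b$, put $w=\frac12+\frac\pi{4\beta}$ when the real lines spanned by $g_E(z)$ and $iu$ make an angle at most $\beta$. Put $w=\frac12$ otherwise. The mean is one.

**(W2)** If $\|\hat S\|>b$, $|k|\ge k_0$ and $\hat S_E\succeq-\frac b2I$, let $R=\hat S_E+bI$. Its eigenvalues satisfy $b/2\le\lambda_2\le\lambda_1\le3L$. Define
$$\tilde a=\langle u,Ru\rangle,\qquad\tilde u=\frac{R^{1/2}u}{\sqrt{\tilde a}},\qquad\tilde k=\frac k{\sqrt{\lambda_1\lambda_2}},\qquad\mu=\frac{i\tilde k}{1-i\tilde k}.$$
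Let $\alpha$ be the angle from $\tilde u$ to $R^{-1/2}g_E(z)$, and put
$$w=1+\frac14\sqrt{\frac{\lambda_2}{\lambda_1}}\;\frac{\lambda_2}{\tilde a}\,\operatorname{Re}\big(\bar\mu e^{2i\alpha}\big).$$
If $g_E(z)=0$, we read $e^{2i\alpha}$ as $0$, in agreement with $w=1$. The circle map $u\mapsto\tilde u$ has derivative $\sqrt{\lambda_1\lambda_2}/\tilde a$. Writing $\tilde{\mathbb E}$ for the mean over uniform $\tilde u$, we have
$$\mathbb E_u\big[(\lambda_2/\tilde a)\,\phi\big]=\sqrt{\lambda_2/\lambda_1}\;\tilde{\mathbb E}\phi\qquad\text{for every }\phi. \tag{7}$$
For fixed $z$ we have $\tilde{\mathbb E}e^{2i\alpha}=0$, so this $w$ also has mean one.

**Step 2: reductions.** We always have $Z\ge-2$. If $|g(x)|>\varepsilon^2$, Lemma A.2 gives $|p|\ge\varepsilon^2/(2\sqrt m)$ with probability at least $1/2$. Then $|s|>h$ by (5), and it suffices to take $C_1\ge6$.

So assume $\|K(x)\|>\varepsilon$. Call an outcome *exceptional* if $|s|>h$ or $\hat A(x^+)\ne\hat A(x)$. A step changes each entry of $A$ by at most $|s|$. Therefore
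$$\mathbb P(\text{exceptional})\le\mathbb P(|s|>h)+8m^3h/b=\mathbb P(|s|>h)+8\beta'b/L .$$

Below we estimate the score on non-exceptional outcomes. The score, and the model quantities with which we compare it, are bounded in terms of $\beta$ alone. Exceptional outcomes thus cost at most $C\,\mathbb P(\text{exceptional})$ in the mean. We absorb this by taking $C_1$ large and $\beta'$ small.

Fix $\vartheta$, and write $\hat A=\hat A(x)$. By Lemma A.2, $|k|\ge k_0$ for at least a quarter of the planes $E$. Almost surely $p\ne0$. Taylor's theorem gives
$$g_E(x^+)=g_E(x)+s(\hat S_E+ik)u+sr,\qquad|r|\le b/4. \tag{8}$$
From the definition of the step,
$$|2/\eta-a|\le2|s|\ \text{ for a crossing step},\qquad 2/\eta=800|s|,\ \ a\le200|s|\ \text{ for a safeguard step}. \tag{9}$$

**Step 3: the case $\|\hat S\|\le b$.** Here (9) gives $1/\eta\le b$. Write $g_E(x)=p(1+i\zeta)u$, so that $\zeta$ is standard Cauchy given $E$. When $|\zeta|\le1$, (8) gives
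$$|g_E(x^+)/s-iku|\le4b.$$
If also $|k|\ge k_0$, the angle condition in (W1) holds. This happens with probability at least $1/8$. Up to the exceptional term, the mean score is at least $\frac18\log\frac\pi{4\beta}-2$, which exceeds $1$ for small $\beta$.

**Step 4: planes of type (W2).** Write $R^{-1/2}g_E(x)=(p/\sqrt{\tilde a})(1+i\zeta)\tilde u$. Now $\zeta$ is standard Cauchy under $\tilde{\mathbb E}$. Put
$$\xi=2b/\lambda_2\le\min\{4,\beta\tilde k^2\}.$$
By (9), $|2/\eta-\tilde a|\le2b$. Apply $R^{-1/2}$ to (8), and use the identity $R^{-1/2}iR^{-1/2}=i/\sqrt{\lambda_1\lambda_2}$. We find that $R^{-1/2}g_E(x^+)$ is a nonzero real multiple of $(\omega+r')\tilde u$, where
$$\omega=-1+i(\zeta-2\tilde k),\qquad|r'|\le3\xi|1+i\zeta| .$$
This is Example 3.2 with an error term.

As a function of $\zeta$,
$$\frac{\omega^2}{|\omega|^2}=\frac{1-i(\zeta-2\tilde k)}{1+i(\zeta-2\tilde k)}$$
extends to a bounded analytic function on the lower half-plane. Its Cauchy mean is its value at $\zeta=-i$, which is $\mu$. Also $\big|e^{2i\alpha}-\omega^2/|\omega|^2\big|\le4|r'|/|\omega|$. The mean error is therefore at most
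$$\frac{12\xi}\pi\int_{\mathbb R}\frac{d\zeta}{\sqrt{1+\zeta^2}\sqrt{1+(\zeta-2\tilde k)^2}}\le\frac{C\xi}{\sqrt{1+|\tilde k|}}\le C\beta^{1/4}|\mu| .$$
For the last inequality, use $\xi\le\beta\tilde k^2$ when $|\tilde k|\le1$, and $\xi\le4^{3/4}\beta^{1/4}|\tilde k|^{1/2}$ otherwise. The constants in this display do not depend on $\beta$. Choose $\beta$ so that the error is at most $|\mu|/2$.

By (7) and the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/4$, the mean of $\log w$ on this plane is, up to the exceptional term, at least
$$\frac{\lambda_2|\mu|^2}{16\lambda_1}\ge\frac1{32}\min\Big\{\frac{k^2}{\lambda_1^2},\frac{\lambda_2}{\lambda_1}\Big\}\ge\frac{cb}{\|\hat S\|}.$$

**Step 5: the case $\|\hat S\|>b$.** By (6), non-exceptional outcomes satisfy
$$\chi\ge\mathbf 1_{a\le-b/8}-C\min\{1,h/|a|\}.$$
Consider a plane with $|k|\ge k_0$. If it is of type (W2), Step 4 gives a gain of $cb/\|\hat S\|$.

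Otherwise $w=1$, and $\hat S_E$ has an eigenvalue below $-b/2$. Then $a\le-b/8$ for every $u$ within an angle $\sqrt{b/(6\|\hat S\|)}$ of its eigenvector. So the indicator gives a gain of at least $cb/\|\hat S\|$.

On all remaining planes $w=1$. Since $\|S\|\ge\|\hat S\|/2$, Lemma A.2 now bounds the mean score from below, up to the exceptional term, by
$$\frac{cb}{\|\hat S\|}-C\sqrt{\frac{mh}{\|\hat S\|}}.$$
Because $\|\hat S\|\le2L$, the second term is at most $C\sqrt{\beta'}\,b/\|\hat S\|$. Taking $\beta'$ small completes the proof. ∎

### 5.2 Convergence

**Theorem 5.3 (Complexity with pairwise brackets).** *Assume (4). Let $x^0$ be supported in $\Omega$, with density at most $e^\kappa/\operatorname{vol}\Omega$. Let $0<\varepsilon\le L$ and $0<\delta<1$. Algorithm 2 never increases $f$. With probability at least $1-\delta$, one of its first $T$ iterates is an $\varepsilon$-point, provided*
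$$T\ge C\left[m^9\Big(\frac{mL}\varepsilon\Big)^{14}\frac{\rho^2\Delta}{L^3}+\Big(\frac{mL}\varepsilon\Big)^4\Big(\kappa+\log\frac2\delta\Big)\right],$$
*where $C$ is an absolute constant. If the fields have step at most two, that iterate satisfies $\|\nabla f\|\le C_\Omega(\varepsilon+\varepsilon^2/\rho)$, where $C_\Omega$ depends only on $\Omega$ and the fields.*

*Proof of Theorem 5.3.* By Lemma A.1, every iterate has an absolutely continuous law. The set $\{g=0,\ K\ne0\}$ is null, since $dg\ne0$ there. So, almost surely, Lemma 5.2 applies at every iterate that is not an $\varepsilon$-point.

Put $\Gamma=cb/L$ and $Y_t=Z_t+C_1\mathbf 1_{|s_t|>h}$. The $Y_t$ are bounded by an absolute constant. By Azuma's inequality, the probability that no $\varepsilon$-point occurs and $\sum_{t<T}Y_t<\Gamma T/2$ is at most $\exp(-c\Gamma^2T)$.

By (5), at most $3\Delta/h^3$ steps have $|s_t|>h$. Lemma 5.1 and Markov's inequality then give
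$$\mathbb P\Big(\sum_{t<T}Y_t\ge\frac{\Gamma T}2\Big)\le\exp\Big(\kappa+\frac{3C_1\Delta}{h^3}-\frac{\Gamma T}2\Big).$$
We have $\Gamma\asymp(\varepsilon/mL)^2$ and $h\asymp Lm^{-3}(\varepsilon/mL)^4$. Both probabilities are thus at most $\delta/2$ for the stated $T$. Rescaling $f$ restores $\rho$.

Finally, when the step is at most two, compactness gives $\|\nabla f\|\le C_\Omega(|g|+\|K\|)$ on $\Omega$. ∎

## 6 Descent on the Rotation Group

Let $M=SO(d)$, with the bi-invariant metric for which the matrices $H_{ij}=e_ie_j^\top-e_je_i^\top$, $i<j$, are orthonormal. Left-invariant fields $Y\mapsto YU$ are complete and divergence-free, and their lines are the geodesics $Y\operatorname{Expm}(sU)$. So (1) is exactly the TSD update of [9].

Given a graph on $\{1,\dots,d\}$, take the fields $YH_{ij}$ indexed by its edges. The rules of [9, 18] use the generators of the complete graph. Since $[H_{ij},H_{jk}]=H_{ik}$ for distinct $i,j,k$, a connected graph has step at most its diameter.

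**Example 6.1.** A star has $d-1$ edges and diameter two. Theorem 5.3 therefore applies to every smooth function on $SO(d)$, with directions drawn from only $d-1$ of the $d(d-1)/2$ dimensions. A Haar-distributed start, with $\Omega=SO(d)$, has $\kappa=0$.

**Example 6.2.** For $d\ge3$, the Lie algebra $\mathfrak{so}(d)$ is semisimple and hence generated by two elements [12]. By Theorem 4.4, combinations of two fixed vector fields suffice, in every dimension, to descend to within any tolerance of a local minimum of a generic smooth function.

We finish with the test problem of [9].

**Theorem 6.3 (Procrustes problem).** *Let $d\ge4$, and fix a connected graph, for instance the path. For almost every $D\in\mathbb R^{d\times d}$, the following holds for $f(Y)=\operatorname{Tr}(D^\top Y)$ and all sufficiently small $\gamma$. From an absolutely continuous start, Algorithm 1 almost surely satisfies*
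$$f(Y^t)\le\min_{SO(d)}f+\gamma\qquad\text{for all large }t .$$

*Proof of Theorem 6.3.* Put $G=D^\top Y$. The first two derivatives of $f$ along $YU$ are $\operatorname{Tr}(GU)$ and $\operatorname{Tr}(GU^2)$. The equation $g=0$ imposes $m\ge3$ independent conditions on the skew part of $G$.

Fix a skew part with $g\ne0$. The span of the generators of two adjacent edges meets $g^\perp$ in a nonzero matrix $U$, which has rank two. Choose $U'\in g^\perp$ independent of $U$. Then $U^2$ and $U'^2$ are independent. Otherwise $U'$ would have the same two-dimensional range as $U$, and would be a multiple of it. So the vanishing of the second derivative on $g^\perp$ imposes at least two independent conditions on the symmetric part of $G$.

Consequently, $Y\in B$ forces $G$ into a fixed semialgebraic set of codimension at least two. The map $(D,Y)\mapsto D^\top Y$ is a submersion. Hence, for almost every $D$, the set $B$ lies in a semialgebraic subset of $SO(d)$ of codimension at least two. This gives Assumption 4.1.

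Almost every $D$ also has distinct nonzero singular values $\sigma_i$. At a critical point, $G$ is symmetric with $G^2=D^\top D$. It therefore has the eigenvectors of $D^\top D$, and eigenvalues $\lambda_i=\pm\sigma_i$. The eigenvalues of the Hessian are $-(\lambda_i+\lambda_j)$, $i<j$, and none is zero.

At a local minimizer, every $\lambda_i$ is negative except possibly the one of least modulus, whose sign is fixed by $\det G=\det D$. So there is exactly one local minimizer, and it is global. Apply Theorem 4.4. ∎

Connectivity is necessary. With a disconnected graph, the iterates stay in a coset of a proper closed subgroup, and almost every such coset is at positive distance from the minimizer.

## 7 Conclusion

The spanning requirement in tangent subspace descent is tied to the usual choice of stepsize. With over-relaxation, a monotone and memoryless method can make progress along directions that are available only through Lie brackets.

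Two gaps remain. Theorem 4.4 uses an exact line search and a nondegeneracy condition, and it gives no rate. We do not know whether a polynomial bound holds for every smooth objective when brackets of length three or more are needed. Also, the exponents in Theorem 5.3 have not been optimized, and we have no matching lower bound.

## Appendix A: Auxiliary Results

**Lemma A.1.** *Assume (4) with $\rho=1$. The step of Algorithm 2 satisfies (5) and (6), and moreover $J\ge3/4$ and $N\le2$. On $\{p=0,\ a\le0\}$, where the step is the identity, we take $J=1$.*

*Proof of Lemma A.1.* **Decrease.** Taylor's theorem gives
$$f(x^+)-f(x)\le-|p||s|+\tfrac12as^2+\tfrac16|s|^3.$$
For a crossing step, put $q=|p|/a^2<1/100$. The first two terms sum to $-2q|p||s|\le-|s|^3/2$. Also $|s|\le a/50$ and $|p|\le a|s|/1.96$. For a safeguard step, $|p|=400s^2$ and $a\le200|s|$. Both cases give (5).

**Jacobian.** The flow preserves volume, so $J=|1+X_us|$. For the crossing formula, wherever $a>0$,
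$$|X_us+2|\le10q+12q^2. \tag{10}$$
Thus $J\ge1-6|s|/a\ge0.88$ for a crossing step. For a nonzero safeguard step, $J=1-a/(800|s|)\ge3/4$.

**Preimages.** Fix $z$, and regard $p,a,s$ as functions of $y$ along the line $z\cdot yu$. Preimages of $z$ correspond to solutions of $y+s(y)=0$. Suppose $y_1\ne y_2$ are solutions of the same type, with $|y_1|\ge|y_2|$. Subscripts denote values at these points.

If they are crossing steps, then on $[-|y_1|,|y_1|]$ we have $0.96a_1\le a\le1.04a_1$ and $|p|\le5.2|p_1|$. So $q\le0.06$ there. By (10), the crossing formula makes $y+s(y)$ strictly decreasing on this interval, a contradiction.

If they are safeguard steps, then $p_j=400y_j|y_j|$. Hence
$$320|y_1|\le\frac{p_1-p_2}{y_1-y_2}\le a_1+2|y_1|\le202|y_1|,$$
again a contradiction. Therefore $N\le2$.

Finally, suppose $y_1$ is a crossing preimage and $y_2$ is a safeguard preimage. From $a_1\le a_2+|y_1|+|y_2|$ we get $a_1\le206|y_2|$. Estimating $p(0)$ from each of the two points gives
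$$199y_2^2\le|p(0)|\le1.6\,a_1|y_1|.$$
So $|y_2|\le2|y_1|$, $a_1\le412|y_1|$ and $a_2\ge a_1-3|y_1|>0$. Thus $N(x^+,u)=2$ implies $0<a\le412|s|$. Together with the Jacobian bounds, this gives (6). ∎

**Lemma A.2.** *Let $(u,v)$ be a uniformly random orthonormal pair in $\mathbb R^m$. For every vector $g$, skew matrix $K$, symmetric matrix $S\ne0$ and $h>0$,*
$$\mathbb P\Big(|\langle u,g\rangle|\ge\frac{|g|}{2\sqrt m}\Big)\ge\frac12,\qquad\mathbb P\Big(|\langle v,Ku\rangle|\ge\frac{\|K\|}{4m}\Big)\ge\frac14,$$
$$\mathbb E\min\Big\{1,\frac h{|\langle u,Su\rangle|}\Big\}\le C\sqrt{\frac{mh}{\|S\|}} .$$

*Proof of Lemma A.2.* For $m\ge3$, a coordinate of $u$ has density at most $\sqrt{m/(2\pi)}$, which gives the first bound. It is immediate in dimensions one and two. For the second bound, apply the first to $u$ and a top right singular vector of $K$, and then to $v$ and $Ku$ inside $u^\perp$.

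For the third, write $u=\xi/|\xi|$ with $\xi$ standard Gaussian. Condition on all eigen-coordinates of $\xi$ except one whose eigenvalue has modulus $\|S\|$. This gives
$$\mathbb P(|\langle\xi,S\xi\rangle|\le t)\le C\sqrt{t/\|S\|}.$$
The norm $|\xi|$ is independent of $u$, and $|\xi|^2\le2m$ with probability at least $1/2$. Hence $\mathbb P(|\langle u,Su\rangle|\le t)\le C\sqrt{mt/\|S\|}$. Put $t=h/y$ and integrate over $0<y<1$. ∎
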